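# Linear convergence of Shor's r-algorithm on homogeneous functions and near nondegenerate convex minimizers, and the cost of normalizing the gradient difference

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shor's r-algorithm is a variable metric method that dilates the space along the difference of two successive subgradients. We prove rates of convergence for it under the weak Wolfe conditions. On every locally Lipschitz function that is positively homogeneous of degree at least one about a unique minimizer, it converges R-linearly, at a rate that depends only on the dimension and the parameters of the method. For quadratics, this proves a conjecture of Burke, Lewis and Overton. The method also converges R-linearly near a minimizer of a convex function that is partly smooth or is a maximum of finitely many $C^2$ functions, provided that strict complementarity and quadratic growth hold. This covers almost every linear perturbation of a convex semialgebraic function. For convex functions with bounded level sets we give a sufficient condition for global convergence and show that it cannot be omitted. Finally, we replace the gradient difference by the normalized difference of Wei, Yao and Liu. Linear convergence on smooth strongly convex functions survives. However, for specified parameters and Wolfe steps on two-dimensional quadratics, the number of iterations becomes proportional to the condition number instead of its logarithm.

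**Keywords:** r-algorithm; variable metric; normalized gradient difference; Wolfe line search; nonsmooth optimization; linear convergence

**Mathematics Subject Classification:** 90C25, 90C30, 90C53, 65K05

## 1. Introduction

We study the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and need not be differentiable. We write $\partial f$ for the Clarke subdifferential, which is the usual subdifferential when $f$ is convex. A variable metric method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k,\qquad g_k\in\partial f(x_k),$$

where $B_k$ is positive definite. The step size $\alpha_k\ge0$ and the next subgradient satisfy the weak Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k, \tag{1.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.3}$$

We allow any $\rho\in(0,1)$ and $\sigma\in[0,1)$. In particular, exact line search on a strictly convex quadratic satisfies these conditions with $\rho=1/2$ and $\sigma=0$.

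Such methods learn about $f$ through the difference $y_k=g_{k+1}-g_k$. In 2006, Wei, Yao and Liu [1] introduced into conjugate gradient methods the normalized difference

$$y_k^*=g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}\,g_k, \tag{1.4}$$

where $\|\cdot\|$ is the Euclidean norm. In 2024, Zhang and Yang [2] used it in a direction modelled on the memoryless BFGS update, arguing that $y_k^*$ keeps information from both gradients when their lengths are very different. Their convergence proof rests on a safeguard that would work with any vector in place of $y_k^*$. It therefore leaves open what a variable metric method gains from the gradient difference, and whether normalizing it helps.

The natural setting for this question is an update that needs neither a safeguard nor the secant equation, which $y_k^*$ violates. In 1971, Shor and Zhurbenko [3] proposed such an update, now called the r-algorithm:

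$$B_{k+1}=B_k+a\,\frac{y_ky_k^T}{y_k^TB_k^{-1}y_k},\qquad a>0. \tag{1.5}$$

It has long been used for nonsmooth problems, but its theory is limited. Shor [4] treated piecewise smooth functions, with a line search of exact type and under the hypothesis $\|x_{k+1}-x_k\|\to0$. He showed that the limiting level set contains a point where the gradients of the active pieces are linearly dependent. In 1995, Stetsyuk [5] showed that the method with exact line search can stall at a nonoptimal point of a convex function.

In 2008, Burke, Lewis and Overton [6] observed that no rate was known for the r-algorithm, even in the smooth case. They proved linear convergence for convex quadratics in two variables. They conjectured that it holds in every dimension, with an asymptotic rate independent of the conditioning. For the BFGS method, linear convergence on nonsmooth functions is regularly observed but has been proved only in special cases [7, 8]. Fast local rates at nonsmooth minimizers are known for specially designed methods, such as those of Mifflin and Sagastizábal [9], Han and Lewis [10], and Davis and Jiang [11]. We know of no such rate for the r-algorithm.

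The contributions of this paper are as follows.

- On functions that are positively homogeneous of degree at least one about a unique minimizer, the r-algorithm converges at the rate $e^{-ck/n}$, where $c$ depends only on $a,\rho,\sigma$. Neither convexity nor smoothness is needed. This proves the conjecture of [6] in the R-linear sense. The same rate holds locally at every sharp minimizer of a convex function, and at every $C^2$ minimizer with positive definite Hessian (Theorem 3.1 and Corollary 3.1).

- The method converges R-linearly near a minimizer of a convex function that is partly smooth or is a finite maximum of $C^2$ functions, under strict complementarity and quadratic growth. The initial matrix is arbitrary, and the rate depends on $f$. This covers almost every linear perturbation of a convex semialgebraic function (Theorem 3.2 and Corollary 3.2).

- For convex $f$ with bounded level sets, the method converges globally if the affine hull of $\partial f(x)$ contains the origin only at minimizers. No hypothesis on the step lengths is needed. Without this condition it can fail in two variables (Theorems 2.1 and 4.1).

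- With $y_k^*$ in place of $y_k$, the method needs $O(n\kappa\log(1/\varepsilon))$ iterations on smooth strongly convex functions with condition number $\kappa$. For specified parameters, the factor $\kappa$ is attained on two-dimensional quadratics, where the ordinary difference needs only $O(\log(\kappa/\varepsilon))$ iterations (Theorems 3.3 and 4.2).

All rates count iterations, not trial points of the line search. Comparing the trace with the determinant is a classical device [4, 12]. Following the distance to the minimizer in the current metric comes from Shor's analysis of dilation along the subgradient [4], which requires the optimal value to be known. The main new tools are Lemma 2.2 and the cancellation (3.3).

Section 2 states the algorithm and proves global convergence. Section 3 proves the rates, and Section 4 gives two examples. Section 5 applies the results to the models of [2], and Section 6 concludes.

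## 2. The algorithm and its global convergence

**Algorithm 1 (r-algorithm)**

Step 0: Choose $x_0$, $g_0\in\partial f(x_0)$, a positive definite $B_0$, and $a>0$, $\rho\in(0,1)$, $\sigma\in[0,1)$. Set $k:=0$.

Step 1: If $g_k=0$, stop. Otherwise set $d_k=-H_kg_k$, where $H_k=B_k^{-1}$.

Step 2: Choose $\alpha_k\ge0$, $x_{k+1}=x_k+\alpha_kd_k$ and $g_{k+1}\in\partial f(x_{k+1})$ satisfying (1.2) and (1.3).

Step 3: Compute $B_{k+1}$ by (1.5), or equivalently
$$H_{k+1}=H_k-\frac a{1+a}\,\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}.$$

Step 4: Set $k:=k+1$ and return to Step 1.

**Algorithm 2 (normalized r-algorithm)** is the same, except that Step 3 uses $y_k^*$ in place of $y_k$ whenever $y_k^*\ne0$.

Condition (1.3) implies $y_k\ne0$, so Step 3 is well defined. Step 2 is always possible when $f$ is convex and bounded below and $\rho\le\sigma$. One may minimize $f(x_k+\alpha d_k)-\rho\alpha g_k^Td_k$ over $\alpha\ge0$ and take a subgradient that maximizes $g^Td_k$.

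Our convergence results hold for every admissible choice in Step 2. A *run* means an infinite sequence of iterations. We write $\|v\|_B=(v^TBv)^{1/2}$ and

$$f_k=f(x_k),\qquad D_k=f_k-f_{k+1},\qquad s_k=\alpha_kd_k,\qquad \gamma_k=\|g_k\|_{H_k},$$

$$A=\frac{4a}{(1-\sigma)^2},\qquad \lambda=\frac{\ln(1+a)}n.$$

**Lemma 2.1.** Both algorithms satisfy

$$B_k\preceq B_{k+1}\preceq(1+a)B_k,\qquad \|s_k\|_{B_k}=\alpha_k\gamma_k\le\frac{D_k}{\rho\gamma_k}, \tag{2.1}$$

and, for every positive definite $\Sigma$,

$$\operatorname{tr}(\Sigma B_k)\ge n\,\det(\Sigma B_0)^{1/n}e^{\lambda k}. \tag{2.2}$$

Algorithm 1 also satisfies

$$B_{k+1}\preceq B_k+A\,\frac{y_ky_k^T}{\max\{\gamma_k,\gamma_{k+1}\}^2}. \tag{2.3}$$

*Proof.* The matrix $H_k^{1/2}B_{k+1}H_k^{1/2}$ has one eigenvalue $1+a$, and its other eigenvalues equal $1$. This gives the matrix inequalities in (2.1) and $\det B_k=(1+a)^k\det B_0$. The arithmetic–geometric mean inequality then gives (2.2). Since $g_k^Td_k=-\gamma_k^2$ and $\|d_k\|_{B_k}=\gamma_k$, the rest of (2.1) is (1.2).

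Put $\nu=\|y_k\|_{H_k}$. By (1.3), $\nu\gamma_k\ge y_k^Td_k\ge(1-\sigma)\gamma_k^2$. Hence
$$\gamma_k\le\frac{\nu}{1-\sigma},\qquad \gamma_{k+1}\le\|g_{k+1}\|_{H_k}\le\nu+\gamma_k\le\frac{2\nu}{1-\sigma},$$
and (2.3) follows. ■

The next lemma concerns a block of iterations in which $f$ decreases little. If $f$ is nearly linear along some segment centered at the last iterate, and has a nonzero slope there, then the trace grows too slowly to keep up with (2.2). The algorithm does not need to know the segment, which may lie along a ridge of nondifferentiability.

For $M>0$, let $N(M)$ be the least positive integer $N$ with $1+16ANM^2\le e^{\lambda N/2}$, and put
$$\eta(M)=\tfrac18\min\{1,(AN(M))^{-1/2}\}.$$

**Lemma 2.2.** Let $f$ be convex and consider a run of Algorithm 1. Let $N=N(M)$, $\eta=\eta(M)$ and $m=k+N$. Suppose that $\xi\in\mathbb R^n$, $\omega>0$ and a positive definite $\Sigma$ satisfy

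$$f(x_m\pm\xi)\le f_m\pm\omega+\eta\omega,\qquad f_k-f_m\le\rho\eta\omega, \tag{2.4}$$

$$\|g_j\|_\Sigma\,\|\xi\|_{\Sigma^{-1}}\le M\omega\quad(k\le j\le m). \tag{2.5}$$

Then $\operatorname{tr}(\Sigma B_m)\le e^{\lambda N/2}\operatorname{tr}(\Sigma B_k)$.

*Proof.* Let $\gamma=\min_{k\le j\le m}\gamma_j$. For $k\le j\le m$, define the linearization error
$$e_j=f_m-f_j-g_j^T(x_m-x_j).$$
Since $f_m\le f_j$ and $B_j\preceq B_i$ for $i\ge j$, (2.1) and (2.4) give
$$e_j\le\gamma_j\sum_{i=j}^{m-1}\|s_i\|_{B_i}\le\frac{\gamma_j(f_k-f_m)}{\rho\gamma}\le\frac{\eta\omega\gamma_j}{\gamma}.$$
By convexity, $f(x_m\pm\xi)\ge f_m-e_j\pm g_j^T\xi$. Comparing this with (2.4), we obtain

$$|g_j^T\xi-\omega|\le\eta\omega+e_j\le\frac{2\eta\omega\gamma_j}{\gamma}. \tag{2.6}$$

The common value $\omega$ cancels in a difference, so $|y_j^T\xi|\le4\eta\omega\max\{\gamma_j,\gamma_{j+1}\}/\gamma$ for $k\le j<m$. By (2.3),
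$$\|\xi\|_{B_m}^2\le\|\xi\|_{B_k}^2+\frac{16AN\eta^2\omega^2}{\gamma^2}\le\|\xi\|_{B_k}^2+\frac{\omega^2}{4\gamma^2}.$$
At an index $j$ with $\gamma_j=\gamma$, (2.6) gives
$$\tfrac34\omega\le g_j^T\xi\le\gamma\|\xi\|_{B_j}\le\gamma\|\xi\|_{B_m}.$$
Since $9/16-1/4>1/4$, the last two inequalities imply
$$\frac{\omega^2}{4\gamma^2}\le\|\xi\|_{B_k}^2\le\|\xi\|_{\Sigma^{-1}}^2\operatorname{tr}(\Sigma B_k).$$
Using (2.3) again, together with (2.5), we conclude that
$$\operatorname{tr}(\Sigma B_m)\le\operatorname{tr}(\Sigma B_k)+\frac{4AN}{\gamma^2}\max_{k\le j\le m}\|g_j\|_\Sigma^2\le(1+16ANM^2)\operatorname{tr}(\Sigma B_k).$$
The definition of $N$ completes the proof. ■

**Assumption 1.** The function $f$ is convex, and $\{x:f(x)\le f(x_0)\}$ is bounded.

We write $\operatorname{aff}$ for the affine hull and $f^*=\min f$.

**Theorem 2.1.** Under Assumption 1, every run of Algorithm 1 has an accumulation point $\bar x$ with $0\in\operatorname{aff}\partial f(\bar x)$. Consequently, $f_k\to f^*$ if $0\notin\operatorname{aff}\partial f(x)$ whenever $f^*<f(x)\le f(x_0)$. This holds, in particular, when $f$ is differentiable.

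*Proof.* Suppose that no accumulation point has the stated property, and let $G=\sup_k\|g_k\|<\infty$. Fix an accumulation point $\bar x$. Let $\hat g\neq0$ be the projection of the origin onto $\operatorname{aff}\partial f(\bar x)$, and put $v=\hat g/\|\hat g\|^2$. Then $g^Tv=1$ for all $g\in\partial f(\bar x)$, so $f'(\bar x;\pm v)=\pm1$.

Set $M=G\|v\|$ and $\eta=\eta(M)$. For a sufficiently small $\omega>0$, the inequalities
$$f(x\pm\omega v)<f(x)\pm\omega+\eta\omega$$
hold at $x=\bar x$, and hence on an open neighborhood of $\bar x$.

Finitely many such neighborhoods cover the compact set of accumulation points. Their union contains $x_m$ for all large $m$. Also, $f_{m-N}-f_m\to0$ for each fixed $N$. Thus Lemma 2.2 applies, with $\xi=\omega v$ and $\Sigma=I$, for every large $m$. It gives an $N$ from a fixed finite set such that
$$\operatorname{tr}B_m\le e^{\lambda N/2}\operatorname{tr}B_{m-N}.$$
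By induction, $e^{-\lambda m/2}\operatorname{tr}B_m$ is bounded. This contradicts (2.2). The other statements follow because $f_k$ is nonincreasing. ■

**Corollary 2.1.** Suppose that $f$ is also semialgebraic. Then $\lim f_k$ belongs to a finite set that depends only on $f$. In particular, $f_k\to f^*$ whenever $f(x_0)-f^*$ is sufficiently small.

*Proof.* The set $Z=\{x:0\in\operatorname{aff}\partial f(x)\}$ is semialgebraic. It is therefore a finite union of connected $C^1$ manifolds, on each of which $f$ is $C^1$. Let $c$ be a $C^1$ curve in one of them, and let $g\in\partial f(c(t_0))$. The function $f(c(t))-g^Tc(t)$ is minimal at $t_0$, so $(f\circ c)'(t_0)=g^Tc'(t_0)$. This identity extends to all $g$ in the affine hull, including $g=0$. Thus $f$ is constant on each manifold, and $f(Z)$ is finite. ■

## 3. Linear convergence

Let $x^*$ be a global minimizer. We write
$$z_k=x_k-x^*,\qquad \Delta(x)=f(x)-f^*,\qquad \Delta_k=\Delta(x_k),\qquad \delta_k=D_k/\Delta_k.$$
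The bounds below are trivial once $\Delta_k=0$, so in their proofs we assume $\Delta_k>0$. Then $0\le\delta_j<1$ for $j<k$, and

$$\sum_{j<k}\delta_j\le\ln(\Delta_0/\Delta_k). \tag{3.1}$$

### 3.1. A rate that depends only on the dimension

The first rate requires only that Euler's identity hold approximately.

**Theorem 3.1.** Consider a run of Algorithm 1 with $\|g_k\|_{H_0}\le G$ for all $k$, and let $R=\|z_0\|_{B_0}$. Suppose that there are $p\ge1$ and $\eta\geq0$ with $128A\eta^2\le\lambda$ and

$$|g_k^Tz_k-p\Delta_k|\le\eta p\Delta_k\quad\text{for all }k. \tag{3.2}$$

Then
$$\Delta_k\le c_1GR\,e^{-c_2k/n}\quad(k\ge1),$$
where $c_1,c_2>0$ depend only on $a,\rho,\sigma$.

*Proof.* Put $X_j=\|z_j\|_{B_j}$. Since $\lambda\le a\le A$, we have $\eta\le1/2$. Hence
$$\gamma_jX_j\ge g_j^Tz_j\ge p\Delta_j/2.$$
By (2.1),
$$\|z_{j+1}\|_{B_j}^2=X_j^2-2\alpha_jg_j^Tz_j+\alpha_j^2\gamma_j^2\le X_j^2\left(1+\frac{4\delta_j^2}{\rho^2}\right).$$

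Next we estimate the effect of the matrix update. In the identity

$$y_j^Tz_{j+1}=g_{j+1}^Tz_{j+1}-g_j^Tz_j+\alpha_j\gamma_j^2, \tag{3.3}$$

the first two terms on the right nearly cancel by (3.2). Both $\alpha_j\gamma_j^2$ and $pD_j$ lie in $[0,pD_j/\rho]$, so
$$|y_j^Tz_{j+1}|\le|\alpha_j\gamma_j^2-pD_j|+2\eta p\Delta_j\le p\Delta_j\left(\frac{\delta_j}\rho+2\eta\right)\le2\gamma_jX_j\left(\frac{\delta_j}\rho+2\eta\right).$$
With $C=(4+8A)/\rho^2$, inequality (2.3) now gives
$$X_{j+1}^2\le X_j^2(1+C\delta_j^2+32A\eta^2)\le X_j^2\exp(C\delta_j+\lambda/4).$$
By (3.1), $X_j^2\le R^2(\Delta_0/\Delta_k)^Ce^{\lambda k/4}$ for $j\le k$.

Apply (2.2) with $\Sigma=H_0$, then (2.3) and $\gamma_j^{-1}\le2X_j/\Delta_k$. We obtain
$$n(e^{\lambda k}-1)\le4AG^2\sum_{j<k}\gamma_j^{-2}\le16Ak\,G^2R^2\,\Delta_0^C\Delta_k^{-C-2}e^{\lambda k/4}.$$
Finally, use $e^u-1\ge ue^{u/2}$ for $u\geq0$, and $\Delta_0\le2GR$. This yields
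$$\Delta_k^{C+2}\le\frac{4A}{\ln(1+a)}\,(2GR)^{C+2}e^{-\lambda k/4},$$
which is the assertion with $c_2=\ln(1+a)/(4C+8)$. ■

**Corollary 3.1.** The following hold for Algorithm 1 with any initial matrix.

(i) Suppose that $\Delta(x^*+tz)=t^p\Delta(x^*+z)>0$ for some $p\ge1$ and all $t>0$, $z\ne0$. Then the bound of Theorem 3.1 holds for every run, from every starting point.

(ii) On a strictly convex quadratic, with exact or Wolfe steps, $\limsup_k\Delta_k^{1/k}\le e^{-c_2/n}$. If $B_0=I$ and the condition number is $\kappa$, then $\Delta_k\le2c_1\sqrt\kappa\,\Delta_0e^{-c_2k/n}$.

(iii) Let $f$ be convex. Suppose either that $\Delta(x)\ge\mu\|x-x^*\|$ for some $\mu>0$ and all $x$, or that $f$ is $C^2$ near $x^*$ with $\nabla^2f(x^*)\succ0$. Then $\limsup_k\Delta_k^{1/k}\le e^{-c_2/n}$ for every run that comes sufficiently close to $x^*$.

*Proof.* In (i), Euler's identity $g^T(x-x^*)=p\Delta(x)$ holds for gradients, and therefore for Clarke subgradients. The level sets are bounded, so $G<\infty$. Part (ii) is the case $p=2$, where $GR\le2\sqrt\kappa\,\Delta_0$ if $B_0=I$.

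In the first case of (iii), convexity gives, for $g\in\partial f(x^*+z)$,
$$\Delta(x^*+z)\le g^Tz\le\Delta(x^*+2z)-\Delta(x^*+z).$$
Since $\Delta(x^*+z)=f'(x^*;z)+o(\|z\|)$, it follows that $g^Tz=(1+o(1))\Delta(x^*+z)$. In the second case, Taylor's formula gives $g^Tz=(2+o(1))\Delta(x^*+z)$. In both cases (3.2) holds on a small level set, which the iterates cannot leave. Apply Theorem 3.1 from the first iterate in that set. ■

### 3.2. Minimizers with both smooth and nonsmooth directions

At a typical nonsmooth minimizer, $f$ grows linearly in some directions and quadratically in others, and (3.2) fails. The following assumption allows different orders of growth.

**Assumption 2.** The function $f$ is convex. There is a symmetric positive definite matrix $W$ such that, for each $w\in\mathbb R^n$,
$$F_t(w):=t^{-1}\Delta(x^*+t^Ww)\to F(w)\quad\text{as }t\downarrow0,$$
where $t^W=\exp(W\ln t)$ and $0<F(w)<\infty$ for $w\ne0$.

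**Theorem 3.2.** Under Assumption 2, there are $t_0>0$ and $q\in(0,1)$, depending only on $f,a,\rho,\sigma$, with the following property. Every run of Algorithm 1 with $\Delta_0\le t_0$ and any $B_0$ satisfies $\Delta_k=O(q^k)$. Moreover, $x_k\to x^*$ R-linearly.

*Proof.* We first choose the constants. The functions $F_t$ are convex, so they converge to $F$ uniformly on compact sets. The limit $F$ is convex and coercive, and $F(s^Ww)=sF(w)$ for $s>0$.

Choose $R_0$ with $F\ge2$ on the sphere $\|w\|=R_0$. For small $t$, we have $F_t>1$ on this sphere and $F_t(0)=0$. Hence

$$F_t(w)\le1\ \Longrightarrow\ \|w\|\le R_0. \tag{3.4}$$

For small $t$, the functions $F_t$ are uniformly bounded on the ball of radius $2R_0$. Their subgradients on the ball of radius $R_0$ therefore have norm at most some constant $\ell$. Put
$$M=\ell R_0\|W\|,\qquad N=N(M),\qquad \eta=\eta(M).$$

Uniformly for $\|w\|\le R_0$, we have $(1\pm\tau)^Ww=w\pm\tau Ww+O(\tau^2)$. Since $F$ is locally Lipschitz,
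$$F(w\pm\tau Ww)=(1\pm\tau)F(w)+O(\tau^2).$$
Fix $\tau\in(0,1/2]$ so small that the last error is at most $\eta\tau/4$. Then choose $t_0\le1$ so that, for $t\le t_0$, the preceding bounds hold and

$$F_t(w\pm\tau Ww)\le(1\pm\tau)F_t(w)+\eta\tau/2\quad(\|w\|\le R_0). \tag{3.5}$$

Set $\theta=\rho\eta\tau\le\eta/2$.

Now divide the run into blocks $[k,m]$ with $k=iN$ and $m=k+N$. Call a block *slow* if $\Delta_m\ge(1-\theta)\Delta_k$, and *fast* otherwise. In a slow block, take
$$t=\Delta_k,\qquad w=t^{-W}z_m,\qquad \xi=\tau t^WWw,\qquad \omega=\tau t,\qquad \Sigma=t^{2W}.$$
By (3.4), $\|t^{-W}z_j\|\le R_0$ for all $j\ge k$. By (3.5),
$$f(x_m\pm\xi)-f_m\le\pm\tau\Delta_m+\eta\omega/2\le\pm\omega+\eta\omega.$$
Also $f_k-f_m\le\theta t=\rho\eta\omega$, so (2.4) holds. Since $t^{-1}t^Wg_j\in\partial F_t(t^{-W}z_j)$, we have $\|g_j\|_\Sigma\le\ell t$. Together with $\|\xi\|_{\Sigma^{-1}}\le\tau\|W\|R_0$, this gives (2.5).

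Define $T_k=\operatorname{tr}(\Delta_k^{2W}B_k)$, and note that $\Delta_m^{2W}\preceq\Delta_k^{2W}$. In a slow block, Lemma 2.2 gives $T_m\le e^{\lambda N/2}T_k$. In a fast block, (2.1) gives $T_m\le e^{n\lambda N}T_k$. At most $\theta^{-1}\ln(\Delta_0/\Delta_k)$ of the blocks before $k$ are fast. Thus, for every multiple $k$ of $N$, (2.2) yields
$$n(\det B_0)^{1/n}\Delta_k^{2\operatorname{tr}W/n}e^{\lambda k}\le T_k\le T_0\,e^{\lambda k/2}(\Delta_0/\Delta_k)^{n\lambda N/\theta}.$$
Since $\Delta_k$ is nonincreasing, $\Delta_k=O(q^k)$ for all $k$, where
$$\ln q=-\frac{\lambda/2}{2\operatorname{tr}W/n+n\lambda N/\theta}.$$
Finally, (3.4) gives $\|z_k\|\le R_0\Delta_k^{\lambda_{\min}(W)}$. ■

We verify Assumption 2 under the standard conditions of strict complementarity and quadratic growth:

$$0\in\operatorname{ri}\partial f(x^*),\qquad \Delta(x)\ge\mu\|x-x^*\|^2\ \text{ near }x^*, \tag{3.6}$$

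where $\operatorname{ri}$ denotes the relative interior and $\mu>0$. Following Lewis [13], a finite convex function is *partly smooth* at $x^*$ if there is a $C^2$ manifold $\mathcal M$ through $x^*$ with three properties:

- The restriction of $f$ to $\mathcal M$ is $C^2$.
- The normal space of $\mathcal M$ at $x^*$ is a translate of $\operatorname{aff}\partial f(x^*)$.
- The map $\partial f$ is continuous at $x^*$ relative to $\mathcal M$.

**Lemma 3.1.** Let $f$ be convex and satisfy (3.6). Suppose that $f$ is a maximum of finitely many $C^2$ functions near $x^*$, or that $f$ is partly smooth at $x^*$. Then Assumption 2 holds.

*Proof.* Let $\mathcal V=\operatorname{span}\partial f(x^*)$ and $\mathcal U=\mathcal V^\perp$. Let $W$ act as $\frac12I$ on $\mathcal U$ and as $I$ on $\mathcal V$. For $w=u+v$ with $u\in\mathcal U$ and $v\in\mathcal V$, put
$$x_t=x^*+t^Ww=x^*+\sqrt t\,u+tv.$$
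If the limit $F$ exists, it is positive away from the origin. Indeed, quadratic growth gives $F(u+v)\ge\mu\|u\|^2$, and strict complementarity gives $F(v)=f'(x^*;v)>0$ for $0\ne v\in\mathcal V$.

Suppose that $f=\max_if_i$ near $x^*$. We may discard the pieces that are inactive at $x^*$. The remaining pieces have $\nabla f_i(x^*)\in\mathcal V$, so Taylor's formula gives
$$F(u+v)=\max_i\left\{\nabla f_i(x^*)^Tv+\tfrac12u^T\nabla^2f_i(x^*)u\right\}.$$

Suppose instead that $f$ is partly smooth. Near $x^*$, the manifold $\mathcal M$ is a graph over its tangent space $\mathcal U$. Hence there are points $m_t\in\mathcal M$ with
$$m_t=x^*+\sqrt t\,u+tQ(u)+o(t),\qquad \Delta(m_t)=tP(u)+o(t),$$
where $Q:\mathcal U\to\mathcal V$ and $P:\mathcal U\to\mathbb R$ are quadratic. By convexity,
$$\max_{g\in\partial f(m_t)}g^T(x_t-m_t)\le f(x_t)-f(m_t)\le\max_{g\in\partial f(x_t)}g^T(x_t-m_t).$$
Divide by $t$, and note that $(x_t-m_t)/t\to v-Q(u)$. On the left use the continuity of $\partial f$ along $\mathcal M$, and on the right use its outer semicontinuity and local boundedness. We obtain
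$$F(u+v)=P(u)+f'(x^*;v-Q(u)).\qquad ■$$

No linear independence of the active gradients is needed in the first case.

We use the following special case of the results of Drusvyatskiy, Ioffe and Lewis [14]. If $f$ is finite, convex and semialgebraic, then for Lebesgue-almost every $b\in\mathbb R^n$ the function $f(x)-b^Tx$ is partly smooth and satisfies (3.6) at each of its minimizers. Lemma 3.1 and Theorem 3.2 then give the next result.

**Corollary 3.2.** Let $f:\mathbb R^n\to\mathbb R$ be convex and semialgebraic. For almost every $b$ such that $f(x)-b^Tx$ has a minimizer, every run of Algorithm 1 on this function that starts sufficiently close to the minimizer converges to it R-linearly.

### 3.3. The normalized difference

Normalization destroys the cancellation used in (2.6) and (3.3). For smooth functions, a weaker estimate remains.

**Theorem 3.3.** Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Every run of Algorithm 1 or Algorithm 2 satisfies
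$$\Delta_k\le\Delta_0\exp\left(-\frac{\rho\,(\lambda k-\ln\operatorname{cond}B_0)}{4A\kappa}\right).$$

*Proof.* Put $\zeta_j=\|y_j\|/\|g_j\|$. Smoothness and convexity give
$$\|y_j\|^2\le2L(f_{j+1}-f_j-g_j^Ts_j)\le2LD_j/\rho.$$
Strong convexity gives $\|g_j\|^2\ge2\mu\Delta_j$. Hence $\zeta_j^2\le\kappa\delta_j/\rho$.

In either algorithm, the update uses a vector $\hat y=g_{j+1}-\tau g_j$ with $|1-\tau|\le\zeta_j$. In particular, $\|\hat y\|\le2\|y_j\|$. We claim that

$$\operatorname{tr}B_{j+1}\le(1+4A\zeta_j^2)\operatorname{tr}B_j. \tag{3.7}$$

If $\zeta_j>(1-\sigma)/2$, then $a\le A\zeta_j^2$, and (3.7) follows from (2.1). Otherwise,
$$\|\hat y\|_{H_j}\gamma_j\ge\hat y^Td_j\ge(\tau-\sigma)\gamma_j^2\ge\tfrac12(1-\sigma)\gamma_j^2.$$
The trace then increases by at most $4A\|y_j\|^2/\gamma_j^2$, and (3.7) follows from $\|g_j\|^2\le\gamma_j^2\operatorname{tr}B_j$.

Combining (2.2), (3.1) and (3.7), we get
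$$e^{\lambda k}\le\operatorname{cond}B_0\cdot(\Delta_0/\Delta_k)^{4A\kappa/\rho}.\qquad ■$$

## 4. Two examples

Both examples use the same periodic solution of the matrix update. We write points of $\mathbb R^2$ as $(v,h)$. For $\epsilon\ge0$, let
$$p_0=(0,1+\epsilon),\qquad p_1=(1,\epsilon),\qquad p_2=(-1,\epsilon),$$
with indices read modulo 3. The differences $w_k=p_{k+1}-p_k$ are $(1,-1)$, $(-2,0)$ and $(1,1)$. With $r=\sqrt{1+a}$, define

$$B_k=r^k\left(w_kw_k^T+r\,w_{k+1}w_{k+1}^T+r^2w_{k+2}w_{k+2}^T\right). \tag{4.1}$$

Then $B_{k+1}-B_k=r^k(r^3-1)w_kw_k^T$ and $\det B_k=4r^{2k}(r+r^2+r^3)$. The determinant is thus multiplied by $1+a$ at each step, so $B_{k+1}$ is exactly the update (1.5) of $B_k$ along $w_k$. Also $B_{k+3}=r^3B_k$. Up to positive factors, $H_0,H_1,H_2$ are

$$\begin{pmatrix}1+r^2&1-r^2\\1-r^2&1+4r+r^2\end{pmatrix},\quad
\begin{pmatrix}r+r^2&r^2-r\\r^2-r&4+r+r^2\end{pmatrix},\quad
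\begin{pmatrix}1+r&r-1\\r-1&1+r+4r^2\end{pmatrix}. \tag{4.2}$$

The first example shows that the affine hull in Theorem 2.1 cannot be replaced by the subdifferential itself. It is a counterpart of Stetsyuk's example [5] for Wolfe steps, with every iterate at a point of differentiability.

**Theorem 4.1.** Let $a>0$, $\rho\in(0,3/4]$ and $\sigma\in[0,1)$. For all sufficiently small $\epsilon>0$, Algorithm 1 has a run on the coercive convex function
$$f(v,h)=\max\{h,|v|,-h-2\}+\epsilon h$$
that converges to a nonoptimal point. All its steps are positive, and $f$ is differentiable at all its iterates.

*Proof.* Take $B_0$ from (4.1), and first let $\epsilon=0$. Put
$$b=\frac{r-1}{r+1},\qquad c=\frac{r^2-1}{r^2+4r+1}.$$
By (4.2), the directions $-H_kp_k$ for $k=0,1,2$ are positive multiples of $(c,-1)$, $(-1,-b)$ and $(1,b)$. For small $\theta>0$, set $t=(1-\theta^2)/(1+bc)$ and
$$x_0=(0,1),\qquad x_1=(ct,1-t),\qquad x_2=(-\theta,\theta^2-b\theta),\qquad x_3=\theta^2x_0.$$
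The last three points lie on the line $h=\theta^2+bv$. Hence successive points are joined by positive steps along the three directions. For small $\theta$, the only active affine piece at $x_k$ is $p_k^Tx$.

We have $p_{k+1}^Td_k>0$ at each step, so (1.3) holds strictly. As $\theta\downarrow0$, the three ratios $D_k/(-g_k^Ts_k)$ tend to
$$1-\frac{2(r-1)}{r^2+4r+1},\qquad 1,\qquad 1.$$
The first exceeds $3/4$ because $r^2-4r+9>0$. Fix $\theta$ so small that (1.2) holds strictly.

Now let $\epsilon>0$ be small. Keep $\alpha_2$ fixed, and choose $\alpha_0,\alpha_1$ so that $x_3=\theta^2x_0$ still holds. Since $d_0$ and $d_1$ are linearly independent, these step sizes exist and depend continuously on $\epsilon$. All the strict inequalities therefore persist.

The three active pieces are linear and $B_3=r^3B_0$, so the cycle repeats with $x_{k+3}=\theta^2x_k$. Thus $x_k\to0$, whereas $f(0,-1)=-\epsilon<f(0,0)$. ■

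The second example shows that the factor $\kappa$ in Theorem 3.3 is really present for the normalized difference.

**Theorem 4.2.** Let $a=3$, $\rho\in(0,4/19]$ and $\sigma\in[2/5,1)$. There is a fixed matrix $B_0$ with the following property. For every $K>13$, Algorithm 2 has a run on a strictly convex quadratic in two variables, with condition number $5K/3$, such that
$$\Delta_k\ge(1-13/K)^{2k}\Delta_0\quad\text{for all }k.$$
With the same data, every run of Algorithm 1 satisfies $\Delta_k\le C\sqrt K\,\Delta_0e^{-c_2k/2}$, where $C$ does not depend on $K$.

*Proof.* Let $(\tilde v,h)$ be the Euclidean coordinates, put $v=\sqrt{5/3}\,\tilde v$, and let $f=\frac12(Kv^2+h^2)$. Apart from the norm in (1.4), the algorithm commutes with linear changes of variables. We may therefore work in the coordinates $(v,h)$, where the squared Euclidean norm of a gradient $(g_v,g_h)$ is $\frac53g_v^2+g_h^2$.

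Take $\epsilon=1/3$. The vectors $p_0,p_1,p_2$ then have the same norm. If each $g_k$ is a positive multiple of $p_k$, then $y_k^*$ is a positive multiple of $w_k$, and the matrices follow (4.1) with $r=2$.

We construct a run with $x_k=h_k(t_k/K,1)$, where $h_0=1$, $h_k>0$, and $t_k$ cycles through $0,3,-3$. Then $g_k=h_k(t_k,1)$ is a positive multiple of $p_k$. By (4.2), $d_k$ is a positive multiple of the vector $\hat d_k$ in Table 1. Direct substitution shows that $x_{k+1}=x_k+\beta_kh_k\hat d_k$ has the required form.

**Table 1.** The cycle of Algorithm 2.

| $k \bmod 3$ | $t_k$ | $\hat d_k$ | $\beta_k$ | $h_{k+1}/h_k$ | $\dfrac{(t_{k+1},1)^T\hat d_k}{(t_k,1)^T\hat d_k}$ |
|---|---|---|---|---|---|
| 0 | $0$ | $(3,-13)$ | $1/(K+13)$ | $K/(K+13)$ | $4/13$ |
| 1 | $3$ | $(-5,-4)$ | $6/(5K+12)$ | $(5K-12)/(5K+12)$ | $-11/19$ |
| 2 | $-3$ | $(1,-2)$ | $3/K$ | $(K-6)/K$ | $2/5$ |

The ratio $R_k=g_{k+1}^Td_k/g_k^Td_k$ is the product of the last two columns, so $-11/19\le R_k\le2/5$. The upper bound gives (1.3). On a quadratic,
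$$f_{k+1}-f_k=\tfrac12(1+R_k)\,g_k^Ts_k,$$
so the lower bound gives (1.2).

Finally, $h_{k+1}/h_k\ge1-13/K$ and $\Delta_k\ge h_k^2/2=h_k^2\Delta_0$. The statement about Algorithm 1 follows from Corollary 3.1(i), because $GR=O(\sqrt K\,\Delta_0)$ for this fixed $B_0$. ■

## 5. Application in image restoration and machine learning

The two-phase method for salt-and-pepper noise considered in [2] minimizes
$$F_\chi(\mathbf u)=\sum_{i\in\mathcal N}\Big(2\sum_{j\in\mathcal V_i\setminus\mathcal N}\varphi_\chi(u_i-\bar u_j)+\sum_{j\in\mathcal V_i\cap\mathcal N}\varphi_\chi(u_i-u_j)\Big).$$
Here $\mathcal N$ is the set of noisy pixels, $\mathcal V_i$ is the set of neighbors of pixel $i$, $\bar u_j$ is an observed value, and $\varphi_\chi(t)=\sqrt{t^2+\chi}$ with $\chi>0$.

Suppose that at least one pixel is clean. Then every connected component of $\mathcal N$ has a clean neighbor. Since $\varphi_\chi''>0$ and $\varphi_\chi(t)\ge|t|$, the function $F_\chi$ is coercive and has a positive definite Hessian. By Theorem 2.1 and Corollary 3.1(iii), every run of Algorithm 1 converges to the minimizer, and
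$$\limsup_{k\to\infty}\Delta_k^{1/k}\le e^{-c_2/|\mathcal N|}.$$
This asymptotic rate does not depend on $\chi$ or on the pixel values. The method stores a full matrix, however, so it is suited only to problems of moderate size.

Ridge regression, the learning model in [2], is a strictly convex quadratic. By Corollary 3.1(ii), Algorithm 1 with $B_0=I$ reaches relative accuracy $\varepsilon$ in $O(n\log(\kappa/\varepsilon))$ iterations. If an $\ell_1$ penalty is added, or the squared loss is replaced by the hinge loss, the objective is a strongly convex maximum of finitely many quadratics. Lemma 3.1 and Theorem 3.2 then give local R-linear convergence whenever $0\in\operatorname{ri}\partial f(x^*)$.

## 6. Conclusions

We have proved that the r-algorithm with Wolfe steps converges linearly on functions that are homogeneous of degree at least one about a unique minimizer. It also converges linearly near the nondegenerate convex minimizers described in Section 3. In both cases, successive subgradients have nearly the same component along one useful direction. Their difference cancels this component, so the update cannot prevent progress along that direction. Euclidean normalization removes the cancellation, and Theorem 4.2 shows that a logarithmic dependence on the condition number can then become linear.

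Global convergence for all convex functions is false by Theorem 4.1. We do not know whether the rate in Theorem 3.2 can be made to depend only on the dimension, or whether that theorem extends to nonconvex functions.
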